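\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\Sob}{Sob}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\sm}{\setminus}
\newcommand{\real}{\mathbf{R}}
\newcommand{\simplex}{\mathcal{P}}
\newcommand{\nrm}{\mathcal{N}}

\title{How large can the factorial effects\\ of a sensitivity measure be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Mazo showed that every Dirac test, that is, every nonnegative
  functional vanishing exactly at the Dirac measures, gives rise to
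  interaction effects of all orders and to generalized Sobol
  indices. For the variance and independent inputs, none of these
  numbers exceeds the uncertainty about the output. We ask how large
  they can be for other Dirac tests, the inputs remaining
  independent. For outputs in a finite set the answer is governed by
  the degree $m$ of the test, which is the least sample size that
  allows its unbiased estimation. If $m=2$ the effects are bounded. If
  $3\le m<\infty$ the largest effect of order $k$ is, up to constant
  factors, the $k$th power of
  $\max_{0\le\theta\le\pi/m}(\cos^m\theta-\cos m\theta)$. If the degree
  is infinite, as for quantile-based and entropy-based indices, it is
  $2^{k-o(k)}$. The only possible growth rates are thus
  $1, 2/\sqrt3, 9/7,\dots$ and their limit $2$, whatever the weights
  given to the effects. For the sum of the absolute Sobol indices the
  rates are $1,\sqrt2,5/3,\dots$ and $3$. The proof rests on a sharp
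  inequality for the moments of conditional expectations on a product
  space.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A sensitivity analysis attributes the uncertainty about the output
$f(X)$ of a model to the inputs $X_1,\dots,X_d$ and to their
interactions. The numbers it returns are read by comparing them with
that uncertainty. This presupposes that they are on the same scale as
the uncertainty. We determine when they are, and by how much they can
fail to be.

\subsection{Dirac tests and factorial effects}
\label{sec:framework}

We work in the framework of Mazo~\cite{mazo}. Put $D=\{1,\dots,d\}$ and
write $X_A$ for the inputs indexed by $A\subset D$. A \emph{Dirac test}
is a nonnegative functional $\phi$ of a probability measure whose zeros
are exactly the Dirac measures. Three objects derive from it.

\begin{description}
\item[The sensitivity measure] is the set function
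  \begin{equation*}
    \tau(A)=\E\,\phi\bigl(\Pr\{f(X)\in\cdot\,|X_{D\sm A}\}\bigr).
  \end{equation*}
  The uncertainty about the output is $\tau(D)$.
\item[The factorial effect] of a set $B$, whose \emph{order} is $|B|$, is
  \begin{equation*}
    I(B)=\sum_{A\subset D\sm B}p_B(A)\,\Delta^B\tau(A),\qquad
    \Delta^B\tau(A)=\sum_{C\subset B}(-1)^{|B\sm C|}\tau(A\cup C).
  \end{equation*}
  The weights $p_B(A)$ are nonnegative and sum to one over $A$. They
  are chosen by the analyst.
\item[The Sobol index] of a set $A$ is
  \begin{equation*}
    \Sob(A)=\sum_{C\subset A}(-1)^{|A\sm C|}
    \bigl(\tau(D)-\tau(D\sm C)\bigr).
  \end{equation*}
  For nonempty $A$ it is, up to sign, a factorial effect with all the
  weight on $D\sm A$. The Sobol indices add up to $\tau(D)$; see
  also~\cite{ilidrissi}.
\end{description}

The inputs are assumed independent throughout.

\subsection{Are the effects on the scale of the uncertainty?}
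\label{sec:question}

For the variance they are. The Sobol indices are then
nonnegative~\cite{sobol}, and each $|\Delta^B\tau(A)|$ is the sum of
some of them, so that $|I(B)|\le\tau(D)$. The same holds for the
kernel-based indices of Da Veiga~\cite{daveiga}.

For other functionals, earlier work has mostly been about signs. At
order one the relevant property is Jensen's inequality, for which we
refer to Bect and Zhu~\cite{bect}. Higher orders were studied in Rao's
analysis of diversity, under the name of Jensen
differences~\cite{burbea,rao}. There Lau~\cite{lau} characterized the
quadratic entropies, under regularity assumptions, by the nonnegativity
of the Jensen differences of all orders. Negative indices should
therefore be expected from a test that is not quadratic. Their size is
left undetermined: they might be small, or at least bounded
independently of $d$.

About size, the best general result we know is due to Grabisch and
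Miranda~\cite{grabisch}. They found the extreme values of the Möbius,
Shapley and Banzhaf interactions of order $k$ over all normalized
monotone set functions, and these are of order $2^k/\sqrt k$. Their
bound covers every monotone $\tau$, but it takes no account of the
independence of the inputs or of the choice of $\phi$.

Where, between $1$ and $2^k$, does a given Dirac test stand? Can the
weights make a difference?

\subsection{Main contributions}
\label{sec:contributions}

We find the exponential growth rate of the largest factorial effect for
every bounded measurable Dirac test on a finite set of outputs. Neither
concavity nor continuity is assumed. The rate is independent of the
weights and is a function of the polynomial degree of the test
alone. When the degree is finite the bounds are sharp up to constant
factors. We do the same for $\sum_A|\Sob(A)|$.

It follows that the effects of a test are either bounded or at least
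of order $(2/\sqrt3)^k$, with both signs. Quadratic tests are therefore
singled out by subexponential growth, a far weaker requirement than
nonnegativity. At the other end, every test that is not a polynomial
attains with independent inputs the exponential rate
of~\cite{grabisch}.

The upper bounds come from a new moment inequality. It holds for
real-valued outputs, and it also gives sharp bounds for the
higher-order Sobol indices of Owen, Dick and Chen~\cite{owen}.

Section~\ref{sec:degree} states the main theorem and gives
examples. The upper bounds are proved in Section~\ref{sec:upper} and
the lower bounds in Section~\ref{sec:lower}. Consequences and
limitations are discussed in Section~\ref{sec:conclusion}.

\section{The degree of a Dirac test}
\label{sec:degree}

We define the degree and the constants attached to it. The main theorem
comes next and is then applied to tests from the literature.

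\subsection{Definitions}
\label{sec:definitions}

Fix a finite set $S\subset\real$ with at least two points, and let
$\simplex$ be the set of probability measures on $S$. We regard
$\simplex$ as a simplex with nonempty interior in $\real^{|S|-1}$. The
Dirac test $\phi$ is assumed Borel and bounded on $\simplex$, with
supremum $\|\phi\|$. (Otherwise $\tau(D)$ itself would be unbounded.) A
\emph{model} consists of a vector $X$ of independent inputs and a Borel
function $f$ with values in $S$.

\begin{definition}[degree]
  The degree of $\phi$ on $S$ is the least degree of a polynomial that
  coincides with $\phi$ on $\simplex$. It is infinite if there is no
  such polynomial.
\end{definition}

The degree is at least two, since an affine function that vanishes at
the vertices of $\simplex$ is null. Because the masses $Q\{y\}$ sum to
one, any polynomial of degree at most $m$ on $\simplex$ can be put in
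the form
\begin{equation}
  \label{eq:kernel}
  P(Q)=\sum_{y_1,\dots,y_m\in S}h(y_1,\dots,y_m)\,Q\{y_1\}\cdots Q\{y_m\}.
\end{equation}
The degree is thus the least number of independent draws from $Q$ with
which $\phi(Q)$ can be estimated without bias, a notion due to
Halmos~\cite{halmos}.

For $0\le s\le1$ and an integer $m\ge2$ define
\begin{equation}
  \label{eq:kappa}
  \kappa_m(s)=\max_{0\le\theta\le\pi/m}
  \bigl\{(1+s)\cos^m\theta-\cos m\theta\bigr\}.
\end{equation}

\begin{proposition}
  \label{prop:kappa}
  The sequence $\kappa_m(s)$ increases strictly from $\kappa_2(s)=1$ to
  the limit $2+s$. If $m\ge3$ and $\theta$ is a maximizer
  in~\eqref{eq:kappa}, then $\pi/2<m\theta<\pi$ and
  \begin{equation}
    \label{eq:critical}
    \sin m\theta=(1+s)\cos^{m-1}\theta\,\sin\theta,\qquad
    \kappa_m(s)=\frac{\sin(m-1)\theta}{\sin\theta}.
  \end{equation}
\end{proposition}

\begin{proof}
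  For $m=2$ the function in~\eqref{eq:kappa} is
  $1-(1-s)\cos^2\theta$, and $\pi/2$ is a maximizer. For $m\ge3$ its
  derivative is $m\{\sin m\theta-(1+s)\cos^{m-1}\theta\sin\theta\}$. This
  is negative at $\pi/m$. It is positive when $0<m\theta\le\pi/2$,
  since then $\sin m\theta\ge2\cos\theta\sin\theta$. This locates the
  maximizers and gives the first equality in~\eqref{eq:critical}. The
  second follows by substitution in~\eqref{eq:kappa}.

  Now put $x=m\theta$. For $0<x\le\pi$, the number $\cos^m(x/m)$
  increases strictly to one as $m$ grows, because $-\log\cos$ is
  strictly convex and has a double zero at the origin. This gives the
  monotonicity, and the choice $x=\pi$ gives the limit.
\end{proof}

\subsection{The growth rates}
\label{sec:rates}

Let weights be chosen arbitrarily for every $d$ and $B$. Denote by
$M_k^+$ and $M_k^-$ the suprema of $I(B)$ and of $-I(B)$ over all models
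and all sets $B$ of size $k$. Denote by $N_d$ the supremum of
$\sum_{A\subset D}|\Sob(A)|$ over all models with $d$ inputs.

\begin{theorem}
  \label{thm:main}
  Let $\phi$ be a Dirac test of degree $m$ on $S$.
  \begin{enumerate}[(i)]
  \item If $m<\infty$ then there is $K<\infty$ such that, for all
    $k,d\ge1$,
    \begin{equation*}
      M_k^\pm\le K\kappa_m(0)^k,\qquad N_d\le K\kappa_m(1)^d.
    \end{equation*}
  \item If $3\le m<\infty$ then there is $a>0$ such that, for all large
    $k$ and $d$,
    \begin{equation*}
      M_k^\pm\ge a\,\kappa_m(0)^k,\qquad N_d\ge a\,\kappa_m(1)^d.
    \end{equation*}
  \item If $m=\infty$ then $(M_k^\pm)^{1/k}\to2$ and $N_d^{1/d}\to3$.
  \end{enumerate}
  The constants depend on $\phi$ and $S$ only. The lower bounds hold
  with inputs uniform on $[0,1]$.
\end{theorem}

\begin{table}[ht]
  \centering
  \begin{tabular}{lcccccc}
    degree $m$ & $2$ & $3$ & $4$ & $5$ & $\cdots$ & $\infty$\\ \hline
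    rate of the largest effect & $1$ & $2/\sqrt3$ & $9/7$ &
      $\approx1.381$ & $\cdots$ & $2$\\
    rate of $\sum_A|\Sob(A)|$ & $1$ & $\sqrt2$ & $5/3$ &
      $\approx1.843$ & $\cdots$ & $3$
  \end{tabular}
  \caption{The possible growth rates.}
  \label{tab:rates}
\end{table}

The first rates are listed in Table~\ref{tab:rates}. Since
$\tau(D)\le\|\phi\|$, the lower bounds persist when the effects are
divided by the uncertainty about the output. Since the Sobol indices
add up to $\tau(D)$, the positive and the negative ones each account
for half of $\sum_A|\Sob(A)|$, up to a bounded term.

The idea of the proof is the following. Let $\xi$ be a fair random sign
and $Z=e^{\mathrm{i}\theta\xi}$. Then
$(\E Z)^m-\E Z^m=\cos^m\theta-\cos m\theta$, which can exceed one as
soon as $m\ge3$, although $|Z|=1$. Taking a product of $k$ independent
copies of $Z$ raises this number to the power $k$, and any test with a
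nonzero $m$th derivative responds to such a product. The harder part is
to show that no model does better.

\subsection{Examples}
\label{sec:examples}

From a function $\rho(y,y')\ge0$ that vanishes exactly on the diagonal,
two Dirac tests are built in~\cite{mazo}, one by averaging and one by
minimizing.

\begin{example}[averaging]
  The test $\phi(Q)=\iint\rho(y,y')Q(\diff y)Q(\diff y')$ has degree
  two. Conversely, let $\phi$ have degree two and take $h$ symmetric
  in~\eqref{eq:kernel}. Then $h(y,y)=\phi(\delta_y)=0$ and
  $h(y,y')=2\phi((\delta_y+\delta_{y'})/2)>0$ for $y\ne y'$, where
  $\delta_y$ is the Dirac measure at $y$. By Theorem~\ref{thm:main},
  the tests on $S$ with bounded effects are exactly those obtained by
  averaging.
\end{example}

\begin{example}[minimizing]
  \label{ex:median}
  The test $\phi(Q)=\min_y\int|y-y'|Q(\diff y')$ yields the
  median-based indices of~\cite{fort}. On $S=\{-1,1\}$ it equals
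  $1-|\int yQ(\diff y)|$. Because of the kink its degree is infinite,
  and the same is true of the other quantile-based tests. For a
  concrete case, let $f(X)$ be the majority of $d=2n+1$ fair signs.
  Then $\tau(D)=1$, while
  \begin{equation}
    \label{eq:majority}
    \Sob(D)=4^{-n}\binom{2n}{n}^2 .
  \end{equation}
  See Appendix~\ref{sec:majority}. This index is $6.25$ for $7$ inputs
  and exceeds $32\,000$ for $21$ inputs.
\end{example}

\begin{example}[entropies]
  Shannon's entropy has infinite degree. If $|S|\ge3$ and $\alpha>1$,
  the entropy $1-\sum_yQ\{y\}^\alpha$ has degree $\alpha$ when $\alpha$
  is an integer and infinite degree otherwise. The rate of its largest
  effect is therefore $1$ at $\alpha=2$, is $2/\sqrt3$ at $\alpha=3$,
  and is $2$ everywhere in between.
\end{example}

\begin{example}[fourth moment]
  \label{ex:fourth}
  The fourth central moment has degree four. Its rates are $9/7$ and
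  $5/3$. By Remark~\ref{rem:real} below, they are unchanged if all
  models with values in $[-1,1]$ are allowed.
\end{example}

\section{From the degree to an upper bound}
\label{sec:upper}

A moment inequality is stated first. It is reduced to inequalities
between quadratic forms in two variables, which correspond to a single
input. Part~(i) of Theorem~\ref{thm:main} is then deduced.

\subsection{A moment inequality}
\label{sec:inequality}

Write $\E_C$ for the conditional expectation given $X_C$, and agree that
$0^0=1$.

\begin{theorem}
  \label{thm:moment}
  Let $m\ge2$ and let $g_1,\dots,g_m$ be bounded measurable real
  functions of independent variables $X_1,\dots,X_d$. Put
  \begin{equation*}
    \Lambda_A=\sum_{C\subset A}(-1)^{|A\sm C|}\,\E\prod_{j=1}^m\E_Cg_j .
  \end{equation*}
  Then, for $0\le s\le1$,
  \begin{equation}
    \label{eq:moment}
    \sum_{A\subset D}s^{d-|A|}|\Lambda_A|\le
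    \kappa_m(s)^d\,\|g_1\|_2\|g_m\|_2\prod_{1<j<m}\|g_j\|_\infty .
  \end{equation}
\end{theorem}

The base $\kappa_m(s)$ cannot be lowered; see Remark~\ref{rem:sharp}.
When all the $g_j$ equal $f(X)$, the numbers $\Lambda_A$ with
$A\ne\emptyset$ form the Möbius transform of the indices
$\E(\E_Cf(X))^m-(\E f(X))^m$ of~\cite{owen}.

\begin{remark}
  The constant $\kappa_3(0)=2/\sqrt3$ is known in operator theory as
  the norm of the Schur multiplier
  $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$; see
  Livshits~\cite{livshits} and Levene~\cite{levene}. This multiplier
  describes the map $G\mapsto G-\Pi G\Pi$ for an orthogonal projection
  $\Pi$, which underlies the case $m=3$, $s=0$. Our strategy is
  borrowed from the theory of completely bounded multilinear
  maps~\cite{christensen}: a bound obtained by factoring through
  Hilbert spaces is stable under tensor products. No result from that
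  theory is needed, as the factorization is given explicitly.
\end{remark}

\subsection{Construction of quadratic forms}
\label{sec:forms}

\begin{proposition}
  \label{prop:forms}
  Let $m\ge3$ and $0<s\le1$. There are nonnegative quadratic forms
  $q_1,\dots,q_{m-1}$ on $\real^2$ and a number $0<t<1$ such that, for
  all real $w$ and $z$,
  \begin{enumerate}[(a)]
  \item $q_1(1,0)=q_1(1,1)=\kappa_m(s)^2$;
  \item $q_j(w,0)\le q_{j-1}(w,z)$ and $q_j(w,z)\le q_{j-1}(w,z)$ for
    $2\le j\le m-1$;
  \item $w^2\le q_{m-2}(w,z)$ and $q^*(w,z)\le q_{m-2}(w,z)$, where
    \begin{equation*}
      q^*(w,z)=\frac{(w-z)^2}{1-t}+\frac{(sz)^2}{t}.
    \end{equation*}
  \end{enumerate}
\end{proposition}

\begin{proof}
  Let $\theta$ be a maximizer in~\eqref{eq:kappa}. Put $c=\cos\theta$
  and $\sigma_j=\sin j\theta$. By Proposition~\ref{prop:kappa},
  $c,\sigma_1,\dots,\sigma_m$ are positive. For $1\le j\le m-1$ define
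  \begin{equation*}
    \beta_j=\frac{\sigma_{m-1}\sigma_m}{\sigma_j\sigma_{j+1}},\qquad
    \ell_j=\frac{\sigma_{j+1}}{c^j\sigma_1},\qquad
    q_j(w,z)=\beta_j(w-\ell_jz)^2+w^2\sum_{i=j+1}^{m-1}\beta_i .
  \end{equation*}
  Then $\ell_1=2$ and $\beta_{m-1}=1$. Also $\ell_{m-1}=1+s$
  by~\eqref{eq:critical}, so that $q_{m-1}(w,z)=(w-(1+s)z)^2$.

  Since $\ell_1=2$, both $q_1(1,0)$ and $q_1(1,1)$ equal
  $\sum_j\beta_j$. The identity
  $\sigma_1/(\sigma_j\sigma_{j+1})=\cot j\theta-\cot(j+1)\theta$ gives
  \begin{equation*}
    \sum_{j=1}^{m-1}\beta_j
    =\frac{\sigma_{m-1}\sigma_m}{\sigma_1}(\cot\theta-\cot m\theta)
    =\frac{\sigma_{m-1}^2}{\sigma_1^2}=\kappa_m(s)^2,
  \end{equation*}
  which is~(a).

  The first inequality in~(b) holds because
  $q_j(w,0)=w^2\sum_{i\ge j}\beta_i$. For the second, put
  $\gamma_j=\tan\theta\cot j\theta$. Then
  $1\pm\gamma_j=\sigma_{j\pm1}/(c\sigma_j)>0$, and hence
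  \begin{equation*}
    \ell_j=(1+\gamma_j)\ell_{j-1},\qquad
    \beta_{j-1}=\frac{1+\gamma_j}{1-\gamma_j}\,\beta_j .
  \end{equation*}
  With these two relations, expanding the squares gives
  \begin{align}
    q_{j-1}(w,z)-q_j(w,z)
    &=\beta_{j-1}(w-\ell_{j-1}z)^2+\beta_jw^2-\beta_j(w-\ell_jz)^2\notag\\
    &=\beta_{j-1}(w-\gamma_j\ell_{j-1}z)^2\ge0.
      \label{eq:square}
  \end{align}

  The first inequality in~(c) is the first one in~(b) for $j=m-1$.
  For the second, write $\gamma=\gamma_{m-1}$ and $\ell=\ell_{m-2}$, so
  that $(1+\gamma)\ell=1+s$. Choose
  \begin{equation*}
    t=\frac s\ell=\frac{s(1+\gamma)}{1+s}\le\frac{1+\gamma}2<1.
  \end{equation*}
  Then
  \begin{equation*}
    q^*(w,z)-q_{m-1}(w,z)
    =\frac t{1-t}\Bigl(w-z+\frac{1-t}t\,sz\Bigr)^2
    =\frac t{1-t}(w-\gamma\ell z)^2 .
  \end{equation*}
  As $t/(1-t)\le(1+\gamma)/(1-\gamma)=\beta_{m-2}$, comparison
  with~\eqref{eq:square} for $j=m-1$ ends the proof.
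\end{proof}

\subsection{From one input to many}
\label{sec:tensor}

We use the Hoeffding--Sobol decomposition~\cite{hoeffding,sobol} in the
following form. On the space of square-integrable functions of $X$
there are orthogonal projections $\Pi_T$, $T\subset D$, with mutually
orthogonal ranges, such that $\E_C=\sum_{T\subset C}\Pi_T$ for every
$C\subset D$.

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
  If $m=2$ then $\Lambda_A=\E(\Pi_Ag_1\,\Pi_Ag_2)$, and~\eqref{eq:moment}
  follows from the Cauchy--Schwarz inequality. Let $m\ge3$. Both sides
  of~\eqref{eq:moment} are continuous in $s$, so we may assume $s>0$
  and use Proposition~\ref{prop:forms}.

  \emph{Step 1: arrays.} An array is a family $u=(u(C))_{C\subset D}$
  of square-integrable functions of $X$. Projections and multiplication
  by a function act on it entry by entry. Write the symmetric matrix of
  a quadratic form as $q[\cdot,\cdot]$, with
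  \begin{equation*}
    q(w,z)=q[1,1]w^2+2q[1,0]wz+q[0,0]z^2 .
  \end{equation*}
  Let $C_i$ be $1$ if $i\in C$ and $0$ otherwise. For nonnegative forms
  $r,q$ and $T\subset D$ put
  \begin{equation*}
    \nrm_T(u;r,q)=\E\sum_{C,C'\subset D}u(C)u(C')
    \prod_{i\in T}r[C_i,C_i']\prod_{i\notin T}q[C_i,C_i'].
  \end{equation*}
  When $r=q$ this does not depend on $T$ and is denoted by $\nrm(u;q)$.

  A Kronecker product of positive semidefinite matrices is positive
  semidefinite. The sum under the expectation is therefore nonnegative.
  Replacing one factor at a time shows that it can only increase when
  $r$ and $q$ are replaced by larger forms. The nonnegativity and the
  orthogonality of the $\Pi_T$ give, respectively,
  \begin{equation}
    \label{eq:twofacts}
    \nrm(gu;q)\le\|g\|_\infty^2\,\nrm(u;q),\qquad
    \nrm(u;q)=\sum_T\nrm(\Pi_Tu;q).
  \end{equation}

  \emph{Step 2: conditioning.} Let $\mathcal Eu$ be the array
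  $C\mapsto\E_Cu(C)$, and put $q^\circ(w,z)=q(w,0)$. The entry of
  $\Pi_T\mathcal Eu$ at $C$ is $\Pi_Tu(C)$ if $T\subset C$, and zero
  otherwise. Hence
  \begin{equation}
    \label{eq:conditioning}
    \nrm(\mathcal Eu;q)=\sum_T\nrm_T(\Pi_Tu;q^\circ,q).
  \end{equation}
  By~(b), monotonicity and~\eqref{eq:twofacts}, it follows that
  \begin{equation}
    \label{eq:step}
    \nrm(\mathcal Eu;q_j)\le\nrm(u;q_{j-1})\qquad(2\le j\le m-1).
  \end{equation}

  Let $u_1$ be the array whose entries all equal $g_1$. By
  \eqref{eq:conditioning} and~(a),
  \begin{equation*}
    \nrm(\mathcal Eu_1;q_1)
    =\sum_Tq_1(1,0)^{|T|}q_1(1,1)^{d-|T|}\|\Pi_Tg_1\|_2^2
    =\kappa_m(s)^{2d}\|g_1\|_2^2 .
  \end{equation*}
  Define $u_{j+1}=g_{j+1}\mathcal Eu_j$ for $1\le j\le m-2$, and from
  now on let $u=u_{m-1}$. Using~\eqref{eq:twofacts} and~\eqref{eq:step}
  in turn, we get
  \begin{equation}
    \label{eq:chain}
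    \nrm(u;q_{m-2})\le
    \kappa_m(s)^{2d}\|g_1\|_2^2\prod_{1<j<m}\|g_j\|_\infty^2 .
  \end{equation}

  \emph{Step 3: the last factor.} By induction,
  $\E_Cu(C)=\prod_{j<m}\E_Cg_j$. Thus
  \begin{equation*}
    \E\prod_{j=1}^m\E_Cg_j=\E\bigl(g_m\,\E_Cu(C)\bigr)
    =\sum_{T\subset C}\E\bigl(\Pi_Tg_m\,\Pi_Tu(C)\bigr),
  \end{equation*}
  and therefore
  \begin{equation*}
    s^{d-|A|}\Lambda_A=\sum_{T\subset A}\E(\Pi_Tg_m\,V_{A,T}),\qquad
    V_{A,T}=s^{d-|A|}\sum_{C:\,T\subset C\subset A}(-1)^{|A\sm C|}\Pi_Tu(C).
  \end{equation*}
  Put $\lambda_{A,T}=(1-t)^{|A\sm T|}t^{d-|A|}$. For each $T$ these
  numbers sum to one over $A\supset T$.

  View $\Pi_Tu$ as a tensor with one binary index $C_i$ per input, the
  value $1$ corresponding to $w$ and the value $0$ to $z$. Then
  $V_{A,T}$ is its contraction with the linear form $w$ at the inputs
  in $T$, with $w-z$ at those in $A\sm T$, and with $sz$ at those
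  outside $A$. Expanding each factor $q^*$ into its two squares, and
  then using~(c), we obtain
  \begin{equation*}
    \sum_{A\supset T}\frac{\|V_{A,T}\|_2^2}{\lambda_{A,T}}
    =\nrm_T(\Pi_Tu;w^2,q^*)\le\nrm(\Pi_Tu;q_{m-2}).
  \end{equation*}
  The Cauchy--Schwarz inequality over all pairs $T\subset A$ now yields
  \begin{align*}
    \sum_As^{d-|A|}|\Lambda_A|
    &\le\Bigl(\sum_T\sum_{A\supset T}\lambda_{A,T}\|\Pi_Tg_m\|_2^2\Bigr)^{1/2}
      \Bigl(\sum_T\sum_{A\supset T}
      \frac{\|V_{A,T}\|_2^2}{\lambda_{A,T}}\Bigr)^{1/2}\\
    &\le\|g_m\|_2\,\nrm(u;q_{m-2})^{1/2}.
  \end{align*}
  Together with~\eqref{eq:chain} this is~\eqref{eq:moment}.
\end{proof}

\subsection{Back to factorial effects}
\label{sec:back}

Let $g$ be a measurable function of $X$ with values in a compact convex
subset of a Euclidean space, and let $\psi$ be a bounded Borel function
on that set. Define the Jensen differences
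\begin{equation*}
  J_A(\psi,g)=\sum_{C\subset A}(-1)^{|A\sm C|}\,\E\,\psi(\E_Cg).
\end{equation*}
If $g$ takes its values in $\simplex$, each mass $g\{y\}$ is bounded by
one. Applying Theorem~\ref{thm:moment} to each term of~\eqref{eq:kernel}
shows that every polynomial $P$ of degree at most $m$ satisfies
\begin{equation}
  \label{eq:polybound}
  \sum_{A\subset D}s^{d-|A|}|J_A(P,g)|\le K\kappa_m(s)^d,\qquad
  K=\sum|h(y_1,\dots,y_m)|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
  Take $g=\delta_{f(X)}$. Then $\E_Cg$ is the conditional distribution
  of $f(X)$ given $X_C$, so that $\E\,\phi(\E_Cg)=\tau(D\sm C)$. Hence
  $\Sob(A)=-J_A(\phi,g)$ for $A\ne\emptyset$, while
  $\Sob(\emptyset)=0$. The bound on $N_d$ follows
  from~\eqref{eq:polybound} with $s=1$.

  Next let $|B|=k$, $A\subset D\sm B$ and $H=D\sm(A\cup B)$. We have
  \begin{equation*}
    \Delta^B\tau(A)=\sum_{C\subset B}(-1)^{|C|}\,\E\,\phi(\E_{C\cup H}g).
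  \end{equation*}
  Fix the value of $X_H$ and integrate $X_A$ out of $g$. This leaves a
  $\simplex$-valued function $g'$ of the $k$ inputs $X_B$. By
  independence, $\Delta^B\tau(A)$ is the average of $(-1)^kJ_B(\phi,g')$
  over the value of $X_H$. Inequality~\eqref{eq:polybound}, in dimension
  $k$ and with $s=0$, bounds its absolute value by $K\kappa_m(0)^k$.
  Averaging over $A$ with the weights $p_B(A)$ preserves the bound.
\end{proof}

\begin{remark}
  \label{rem:real}
  The same proof applies to an arbitrary Borel set of outputs whenever
  \begin{equation*}
    \phi(Q)=\int\prod_{j=1}^m\Bigl(\int h_j(x,y)\,Q(\diff y)\Bigr)\mu(\diff x)
  \end{equation*}
  for measurable functions $|h_j|\le1$ and a finite signed measure
  $\mu$. The constant $K$ is then the total variation of $\mu$. This
  covers Example~\ref{ex:fourth} on $[-1,1]$.
\end{remark}

\section{Models that attain the rates}
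\label{sec:lower}

We first show that models with a random output may be used in place of
deterministic ones. We then build such models from a cosine of a random
walk, and complete the proof of Theorem~\ref{thm:main}.

\subsection{Randomized models}
\label{sec:randomized}

The effects and the Sobol indices are handled together through
\begin{equation}
  \label{eq:R}
  R_s(\psi,g)=\sum_{A\subset D}(-1)^{|A|}s^{d-|A|}J_A(\psi,g)
  =\sum_{C\subset D}(-1)^{|C|}(1+s)^{d-|C|}\,\E\,\psi(\E_Cg).
\end{equation}
For a model with $d$ inputs, we have
\begin{equation}
  \label{eq:Rmodel}
  R_0(\phi,\delta_{f(X)})=I(D),\qquad
  |R_1(\phi,\delta_{f(X)})|\le\|\phi\|+\sum_A|\Sob(A)|.
\end{equation}
The effect $I(D)$ involves no choice of weights. It also keeps its
value, for all weights, if further inputs that $f$ ignores are
appended.

A \emph{randomized model} is a $\simplex$-valued function $g$ of $d$
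independent random signs $\xi_1,\dots,\xi_d$, not necessarily fair. For
such a function, $\E_C$ denotes conditioning on $\xi_C$.

\begin{proposition}
  \label{prop:random}
  For every randomized model $g$ there is a model with $d$ inputs
  uniform on $[0,1]$ such that
  $|R_s(\phi,\delta_{f(X)})-R_s(\phi,g)|\le\|\phi\|$.
\end{proposition}

\begin{proof}
  We spread the noise over the inputs, as in additive secret sharing.
  From each uniform input $X_i$ extract $\xi_i$ and a uniform variable
  $U_i$ independent of $\xi_i$. Let $U$ be the fractional part of
  $U_1+\dots+U_d$, and let $f(X)$ be the quantile of order $U$ of the
  distribution $g(\xi)$. If $C\ne D$ then $U$ is uniform and
  independent of $(\xi,X_C)$, so the conditional distribution of $f(X)$
  given $X_C$ is $\E_Cg$. In the last sum of~\eqref{eq:R} only the term
  $C=D$ changes, and it changes by at most $\|\phi\|$.
\end{proof}

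\subsection{Oscillating models}
\label{sec:oscillating}

\begin{proposition}
  \label{prop:cosine}
  Let $n\ge3$ and $0\le s\le1$, and let $\theta$ be a maximizer in the
  definition of $\kappa_n(s)$. For independent fair signs $\xi_i$ and
  real $\omega$, put
  \begin{equation*}
    G_\omega=\cos\bigl(\omega+\theta(\xi_1+\dots+\xi_d)\bigr).
  \end{equation*}
  Let $\psi$ be infinitely differentiable on $[-1,1]$, with
  $\psi^{(n)}(0)\ne0$. Then there is $a>0$ such that, for all large $d$,
  \begin{equation*}
    \max_\omega R_s(\psi,G_\omega)\ge a\,\kappa_n(s)^d,\qquad
    \min_\omega R_s(\psi,G_\omega)\le-a\,\kappa_n(s)^d .
  \end{equation*}
\end{proposition}

\begin{proof}
  Write $c=\cos\theta$, $\kappa=\kappa_n(s)$ and
  $R(\omega)=R_s(\psi,G_\omega)$. By Proposition~\ref{prop:kappa} we have
  $0<c<1$, $\kappa>1$ and $\cos n\theta<0$. Averaging over the signs
  outside $C$ gives
  \begin{equation*}
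    \E_CG_\omega=c^{d-|C|}\cos\Bigl(\omega+\theta\sum_{i\in C}\xi_i\Bigr).
  \end{equation*}
  For $0\le r\le1$ put
  $F_\nu(r)=(2\pi)^{-1}\int_0^{2\pi}\psi(r\cos\omega)
  e^{-\mathrm{i}\nu\omega}\diff\omega$. Grouping the sets $C$
  in~\eqref{eq:R} by the value of $j=d-|C|$, we find that the $\nu$th
  Fourier coefficient of $R$ is
  \begin{equation}
    \label{eq:fourier}
    \widehat R(\nu)=\sum_{j=0}^d\binom dj(1+s)^j(-\cos\nu\theta)^{d-j}F_\nu(c^j).
  \end{equation}

  Take $\nu=n$. The powers of $\cos\omega$ below the $n$th have no $n$th
  harmonic. Taylor's formula therefore gives $F_n(r)=br^n+O(r^{n+1})$
  on $[0,1]$, with $b=\psi^{(n)}(0)/(2^nn!)\ne0$. Since $-\cos n\theta>0$,
  all the coefficients in~\eqref{eq:fourier} are positive, and
  \begin{equation*}
    \widehat R(n)=b\kappa^d+O\Bigl(\bigl((1+s)c^{n+1}-\cos n\theta\bigr)^d\Bigr)
    =(b+o(1))\kappa^d .
  \end{equation*}

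  Now take $\nu=0$. Fix an integer $L$ with $1+2c^L<\kappa$, and expand
  $F_0(r)=\sum_{l<L}b_lr^l+O(r^L)$. Since $|(1+s)c^l-1|\le1$,
  \begin{equation*}
    \widehat R(0)=\sum_{l<L}b_l\bigl((1+s)c^l-1\bigr)^d
    +O\bigl((1+2c^L)^d\bigr)=o(\kappa^d).
  \end{equation*}

  Over a period, the mean of $|R|$ is at least $|\widehat R(n)|$ and the
  mean of $R$ is $\widehat R(0)$. The positive and the negative part of
  $R$ thus both have mean at least $(|b|/2+o(1))\kappa^d$.
\end{proof}

\begin{remark}
  \label{rem:sharp}
  For $n=m$ and $\psi(r)=r^m$, formula~\eqref{eq:fourier} gives
  $\widehat R(m)=2^{-m}\kappa_m(s)^d$ exactly. So for $m\ge3$ and every
  $d$, the constant in~\eqref{eq:moment} is optimal to within the factor
  $2^m$. For $m=2$ it is attained by $g_1=g_2=\xi_1\cdots\xi_d$.
\end{remark}

The smoothness assumption is removed by averaging over translations.
Below, ``almost everywhere'' refers to Lebesgue measure on $\simplex$.

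\begin{proposition}
  \label{prop:mollify}
  Let $n\ge3$ and $0\le s\le1$. Suppose that $\phi$ is not almost
  everywhere equal to a polynomial of degree less than $n$. Then there
  is $a>0$ such that, for all large $d$ and either sign, some randomized
  model $g$ satisfies $\pm R_s(\phi,g)\ge a\,\kappa_n(s)^d$.
\end{proposition}

\begin{proof}
  The interior of $\simplex$ is connected, so some partial derivative
  of $\phi$ of order $n$ is nonzero there in the sense of
  distributions. By polarization, so is $\partial_v^n\phi$ for some
  direction $v$. Hence $\int\phi\,\partial_v^n\eta\ne0$ for some smooth
  function $\eta$ with compact support in the interior of $\simplex$.
  Any such function is the difference of two nonnegative ones, so we
  may take $\eta$ to be a probability density. After shortening $v$, we
  may also assume that $Q+rv$ is interior to $\simplex$ whenever $Q$ is
  in the support of $\eta$ and $|r|\le2$.

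  The function
  \begin{equation*}
    \psi(r)=\int\phi(Q+rv)\eta(Q)\,\diff Q=\int\phi(Q)\eta(Q-rv)\,\diff Q
  \end{equation*}
  is smooth on $[-1,1]$, and $\psi^{(n)}(0)\ne0$. By Fubini's theorem,
  \begin{equation*}
    R_s(\psi,G_\omega)=\int R_s(\phi,Q+G_\omega v)\,\eta(Q)\,\diff Q .
  \end{equation*}
  Choose $\omega$ by Proposition~\ref{prop:cosine}. For some $Q$ in the
  support of $\eta$, the randomized model $g=Q+G_\omega v$ then
  satisfies the required inequality.
\end{proof}

\subsection{Return to the growth rates}
\label{sec:return}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
  By~\eqref{eq:Rmodel} and Proposition~\ref{prop:random}, every
  randomized model $g$ with $d$ signs satisfies
  \begin{equation}
    \label{eq:reduction}
    M_d^\pm\ge\pm R_0(\phi,g)-\|\phi\|,\qquad
    N_d\ge|R_1(\phi,g)|-2\|\phi\| .
  \end{equation}
  If $3\le m<\infty$ then Proposition~\ref{prop:mollify} applies with
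  $n=m$. This proves~(ii).

  Let $m=\infty$. Counting terms gives $M_k^\pm\le2^k\|\phi\|$ and
  $N_d\le3^d\|\phi\|$, so only lower bounds are needed. If $\phi$ is not
  almost everywhere equal to a polynomial, then
  Proposition~\ref{prop:mollify} applies for every $n$, and~(iii) follows
  because $\kappa_n(s)\to2+s$.

  There remains the case $\phi=P+\chi$, where $P$ is a polynomial,
  $\chi$ vanishes almost everywhere, and $\chi(Q_0)\ne0$ for some
  $Q_0\in\simplex$. (The length of the range of $Q$ is such a test.)
  Here we imitate the threshold set functions that are extremal
  in~\cite{grabisch}. Fix $1\le l\le d$ and $0<\varepsilon<1$, and let
  each sign be negative with probability $\varepsilon$. Let $G$ be the
  indicator that fewer than $l$ signs are positive, and put
  \begin{equation*}
    g=Q_0+G\,(Q_1-Q_0),
  \end{equation*}
  with $Q_1\in\simplex$ to be chosen.

  The variables $\E_CG$ take finitely many values. For each positive
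  value $\lambda$ among them, $\chi(Q_0+\lambda(Q_1-Q_0))=0$ for almost
  every $Q_1$. Choose $Q_1$ for which all these equalities hold. Then
  $\E\,\chi(\E_Cg)=\chi(Q_0)\Pr\{\E_CG=0\}$. Moreover, $\E_CG=0$ exactly
  when at least $l$ of the signs indexed by $C$ are positive. Hence, as
  $\varepsilon\to0$,
  \begin{equation*}
    R_s(\chi,g)\to\chi(Q_0)\,W_l(s),\qquad
    W_l(s)=\sum_{j=l}^d(-1)^j\binom dj(1+s)^{d-j}.
  \end{equation*}

  For $s=0$ we have $W_l(0)=(-1)^l\binom{d-1}{l-1}$. The choices
  $l=\lfloor d/2\rfloor$ and $l=\lfloor d/2\rfloor+1$ give values of
  opposite signs and of size $2^{d-o(d)}$. For $s=1$ and
  $l=\lfloor d/3\rfloor$, Stirling's formula gives
  \begin{equation*}
    |W_l(1)-W_{l+1}(1)|=\binom dl2^{d-l}=3^{d-o(d)},
  \end{equation*}
  so one of $W_l(1)$ and $W_{l+1}(1)$ has size $3^{d-o(d)}$.

  Finally, if $n\ge2$ bounds the degree of $P$,
  then~\eqref{eq:polybound} gives $|R_s(P,g)|\le K\kappa_n(s)^d$
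  uniformly in $g$. This is negligible because $\kappa_n(s)<2+s$. In
  view of~\eqref{eq:reduction}, the proof is complete.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

All Dirac tests agree on which inputs can be dispensed with, but they
differ widely in the size of their interaction effects. That size is
set by the degree, and the weights have no influence on its growth
rate. Since the rates are distinct, the degree can in turn be read off
from the growth of the effects.

This bears on the choice of a test. The absolute difference is
suggested in~\cite{mazo} as a robust replacement for the squared
difference. With the square, averaging and minimizing both give the
variance, up to a factor. With the absolute difference they fall at
opposite ends of Table~\ref{tab:rates}: averaging keeps the effects
bounded, whereas minimizing gives the largest possible rate.

It also bears on estimation. Fractional factorial designs, another
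suggestion of~\cite{mazo}, rely on the effects of high order being
negligible. Beyond degree two, independent inputs and a bounded output
do not even guarantee that these effects are bounded. Our results
describe the worst case, but Example~\ref{ex:median} shows that a model
as simple as a majority vote can attain the worst rate.

Two questions are left open. For tests of infinite degree we have found
the exponential rate but not the subexponential factor. For infinite
sets of outputs the lower bounds still apply, by restriction to finite
subsets, but the upper bounds have been proved only under the condition
of Remark~\ref{rem:real}.

\appendix

\section{The majority vote}
\label{sec:majority}

We prove~\eqref{eq:majority}. Put $\Sigma_C=\sum_{i\in C}X_i$, so that
$f(X)=\sgn\Sigma_D$, and agree that $\sgn0=0$. The variable $\E_Cf(X)$
is an odd nondecreasing function of $\Sigma_C$. Hence
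\begin{equation*}
  \tau(D)-\tau(D\sm C)=\E|\E_Cf(X)|=\E\bigl(f(X)\sgn\Sigma_C\bigr),
\end{equation*}
and $\Sob(D)=\E(f(X)Z)$ with $Z=\sum_C(-1)^{d-|C|}\sgn\Sigma_C$.

If exactly $b$ inputs equal $-1$, then
\begin{equation*}
  \sum_C(-1)^{d-|C|}x^{\Sigma_C}=(x-1)^{d-b}(x^{-1}-1)^b=(-1)^bx^{-b}(x-1)^d .
\end{equation*}
Replace each power $x^e$ by $\sgn e$. Since $d=2n+1$ and
$\sum_{j\ge l}(-1)^j\binom dj=(-1)^l\binom{d-1}{l-1}$, we get
\begin{equation*}
  Z=(-1)^{b+d}\sum_{j=0}^d(-1)^j\binom dj\sgn(j-b)
  =\binom{2n}{b}-\binom{2n}{b-1}.
\end{equation*}
The product $f(X)Z$ is unchanged when $X$ is replaced by $-X$, and
$f(X)=1$ for $b\le n$. By Pascal's rule,
\begin{equation*}
  \Sob(D)=2^{1-d}\sum_{b=0}^n\binom db
  \left[\binom{2n}{b}-\binom{2n}{b-1}\right]
  =4^{-n}\sum_{b=0}^n\left[\binom{2n}{b}^2-\binom{2n}{b-1}^2\right].
\end{equation*}
The last sum telescopes to $\binom{2n}{n}^2$.

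\end{document}
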